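\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,fullpage,parskip,tikz}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On Core Membership in the Bipartite $b$-Matching Game:\\ A Short Proof of co-NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of a cooperative game consists of those divisions of its worth which no group of agents can improve on by leaving. Gangam, Taherijam and Vazirani proved that testing core membership is co-NP-complete for the bipartite $b$-matching game in which edges may be used repeatedly. Their proof is a two-stage reduction from \textsc{Knapsack}.

We prove the same theorem by a direct reduction from \textsc{Partition}, whose analysis is a single identity. The graph is $K_{2,n}$, all edge weights are equal, and capacities and profits are written in binary. On general bipartite graphs, the same idea shows that the problem remains co-NP-complete with equal edge weights and polynomially bounded integer capacities and profits. With unequal weights, it also gives a short proof of the known NP-hardness of computing leximin and leximax core imputations.
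\end{abstract}

\section{Introduction}

When agents earn a profit together, a basic requirement on its division is that no group of them could earn more alone. The divisions, or imputations, which meet this requirement form the core. Since there is one constraint for every group, it is natural to ask whether a proposed imputation can be checked efficiently.

For the assignment game it can \cite{SS71}. Vazirani \cite{Vaz22} asked what happens in the bipartite $b$-matching game, where each agent may be matched several times. For the version in which an edge may also be used several times, Gangam, Taherijam and Vazirani \cite{GTV25} showed that the problem is co-NP-complete. The purpose of this paper is to give a simpler proof of their theorem.

The idea is as follows. Take a graph in which all capacities can be filled at once, give every edge weight $2$, and pay every agent its capacity. A coalition is then paid its worth plus the number of units of capacity that it is unable to use. Now move one unit of profit from an agent $x$ to an agent $y$. A coalition falls short precisely when it contains $x$, omits $y$, and can use all of its capacity. In a complete bipartite graph, the last condition just says that two sums are equal, and this is the \textsc{Partition} problem.

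\textbf{Results:} All statements concern bipartite graphs whose edges may be used repeatedly.
\begin{enumerate}
\item Core membership is co-NP-complete, already on $K_{2,n}$ with equal edge weights and numbers written in binary (Theorem~\ref{thm:main}). This contains the main theorem of \cite{GTV25}. The whole proof is in Section~\ref{sec:main}.
\item On general bipartite graphs, the problem is co-NP-complete in the strong sense, again with equal edge weights (Theorem~\ref{thm:strong}). A reduction from \textsc{Knapsack} does not give this.
\item With small changes, the construction also yields the NP-hardness results of \cite{GTV25} for arbitrary profit shares on stars (Corollary~\ref{cor:star}) and for fair core imputations in weighted games (Theorem~\ref{thm:fair}).
\end{enumerate}
The last two items are by-products and are not used in the proof of the first.

\section{Related Works}

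The closest work is \cite{GTV25}, which contains the only earlier proof of the theorem that we know of. It first reduces \textsc{Knapsack} to finding an underpaid coalition in a weighted star, under a profit share which need not be an imputation. It then attaches two vertices by heavy edges in order to obtain an imputation. The analysis uses an exchange argument to find the worth of the game, two lemmas on deleting vertices which are not fully matched, and a three-case study of the most underpaid coalitions. We keep from that proof the encoding of item sizes as capacities and the focus on fully matched coalitions. In our instance, however, the worth of every coalition is given by one formula, so the intermediate problem and all of these steps disappear. The same paper gives a polynomial time membership test on stars.

When each edge may be used at most once, Bir\'o, Kern, Paulusma and Wojuteczky \cite{BKPW18} proved co-NP-completeness for bipartite graphs with unit weights and all capacities equal to $3$. They attach a gadget to each vertex of an instance of \textsc{Cubic Subgraph}, and slightly perturb the imputation which pays each agent half its capacity. The idea of perturbing a payment proportional to capacity thus appears in their work. Their instances become easy once edges may be repeated, because a bipartite game with constant capacities is then a multiple of an assignment game. Core membership is also co-NP-hard for spanning tree games \cite{FKFH97} and for flow and linear production games \cite{FZCD02}.

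Bipartite $b$-matching games with repeated edges are also known as transportation games \cite{SSLGJ01}. Those in Section~\ref{sec:complete} are, up to scaling, glove-market games with two commodities; see \cite{AH03}. The imputations that we perturb are core imputations of the kind introduced by Owen \cite{Owe75}, in which each unit of capacity is paid a dual price.

Leximin and leximax core imputations can be computed efficiently in the assignment game \cite{Vaz24}. Their hardness in the $b$-matching game is proved in \cite{GTV25} by making it hard to decide whether the equal split lies in the core. We follow that strategy. Where \cite{GTV25} adds a partner for every vertex, we change only the edge weights.

\section{Preliminaries}

Let $G=(U,V,E)$ be a bipartite graph on the set of \emph{agents} $N=U\cup V$, with weights $w:E\to\mathbb{Q}_{\ge0}$ and capacities $b:N\to\mathbb{Z}_{\ge0}$. All input numbers are rational and written in binary. For a function $f$ on $N$ and a \emph{coalition} $S\subseteq N$, put $f(S)=\sum_{v\in S}f(v)$. The symbol $[v\in S]$ stands for $1$ if $v\in S$ and for $0$ otherwise.

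\begin{definition}
A \emph{$b$-matching} is a multiset of edges which meets each vertex $v$ at most $b(v)$ times. In the \emph{$b$-matching game}, the \emph{worth} $\nu(S)$ of a coalition $S$ is the largest weight of a $b$-matching in the induced subgraph $G[S]$.
\end{definition}

\begin{definition}
A \emph{profit share} is a nonnegative function $p$ on $N$. It is an \emph{imputation} if $p(N)=\nu(N)$. A coalition $S$ is \emph{unstable} under $p$ if $p(S)<\nu(S)$. The \emph{core} is the set of imputations under which no coalition is unstable.
\end{definition}

We use only the following standard facts. A maximum weight $b$-matching in a bipartite graph, and hence any value $\nu(S)$, can be computed in polynomial time \cite[Chapter 21]{Sch03}. The problems \textsc{Partition} and \textsc{Set Cover}, stated below, are NP-complete \cite{Kar72,GJ79}.

\section{Complete Bipartite Graphs}
\label{sec:complete}

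This section proves the main theorem, and then reads off the result on stars from the same instance.

\subsection{Core Imputations}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Given a bipartite $b$-matching game and an imputation $p$, it is co-NP-complete to decide whether $p$ belongs to the core. This holds even if the graph is $K_{2,n}$ and every edge has weight~$2$.
\end{theorem}

\begin{proof}
An unstable coalition can be verified in polynomial time, so the problem is in co-NP. For hardness, we reduce from the following problem.

\begin{center}
\begin{tabular}{|l|p{11cm}|}
\hline
\multicolumn{2}{|c|}{\textsc{Partition}}\\ \hline
\textbf{Instance:} & Positive integers $a_1,\dots,a_n$ and $T$ with $a_1+\dots+a_n=2T$.\\ \hline
\textbf{Question:} & Does some $I\subseteq\{1,\dots,n\}$ satisfy $\sum_{i\in I}a_i=T$?\\ \hline
\end{tabular}
\end{center}

Take the complete bipartite graph with $U=\{x,y\}$ and $V=\{v_1,\dots,v_n\}$, shown in Figure~\ref{fig:main}. Give every edge weight $2$, and set
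\[
b(v_i)=p(v_i)=a_i,\qquad b(x)=b(y)=T,\qquad p(x)=T-1,\qquad p(y)=T+1.
\]

For a coalition $S$, let $\alpha=b(S\cap U)$ and $\beta=b(S\cap V)$. Each chosen edge uses one unit of capacity on each side, and another edge can be chosen as long as both sides have capacity left. Hence $\nu(S)=2\min\{\alpha,\beta\}$. In particular $\nu(N)=4T=p(N)$, so $p$ is an imputation. Since $\alpha+\beta-2\min\{\alpha,\beta\}=|\alpha-\beta|$, we have
\begin{equation}
\label{eq:main}
p(S)-\nu(S)=|\alpha-\beta|-[x\in S]+[y\in S].
\end{equation}
As $|\alpha-\beta|$ is a nonnegative integer, the right side is negative exactly when $x\in S$, $y\notin S$ and $\alpha=\beta$. In other words, the unstable coalitions are the sets $\{x\}\cup\{v_i:i\in I\}$ with $\sum_{i\in I}a_i=T$. So $p$ is outside the core if and only if the \textsc{Partition} instance has a solution.
\end{proof}

\begin{figure}[H]
\centering
\begin{tikzpicture}[agent/.style={draw,circle,minimum size=0.65cm,inner sep=1pt}]
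\node[agent,label=above:{$(T,\,T-1)$}] (x) at (-1.5,1.8) {$x$};
\node[agent,label=above:{$(T,\,T+1)$}] (y) at (1.5,1.8) {$y$};
\node[agent,label=below:{$(a_1,a_1)$}] (v1) at (-3,0) {$v_1$};
\node[agent,label=below:{$(a_2,a_2)$}] (v2) at (-1,0) {$v_2$};
\node at (1,0) {$\cdots$};
\node[agent,label=below:{$(a_n,a_n)$}] (vn) at (3,0) {$v_n$};
\foreach \s in {x,y} {\draw (\s)--(v1); \draw (\s)--(v2); \draw (\s)--(vn);}
\end{tikzpicture}
\caption{The instance of Theorem~\ref{thm:main}. Labels are (capacity, profit), and all edges have weight $2$.}
\label{fig:main}
\end{figure}

\subsection{Arbitrary Profit Shares on Stars}

\begin{corollary}
\label{cor:star}
For a profit share which is not required to be an imputation, the existence of an unstable coalition is NP-complete to decide, even on a star with all edge weights equal to $2$.
\end{corollary}

\begin{proof}
The coalition is a certificate. For hardness, delete $y$ from the instance above. What remains is a star, and it has the same unstable coalitions, since none of them contained $y$.
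\end{proof}

\section{General Bipartite Graphs}

Identity~\eqref{eq:main} has a counterpart on any bipartite graph. We use it first to remove the large numbers from the reduction, and then to treat fair imputations.

\begin{definition}
A coalition $S$ is \emph{perfect} if some $b$-matching in $G[S]$ meets every $v\in S$ exactly $b(v)$ times. Given two agents $x$ and $y$, a \emph{witness} is a perfect coalition which contains $x$ but not $y$.
\end{definition}

Neither notion depends on the edge weights. In the instance of Theorem~\ref{thm:main}, a coalition is perfect exactly when $\alpha=\beta$. Thus $N$ is perfect there, and a witness exists if and only if the \textsc{Partition} instance has a solution.

\subsection{Core imputations with small numbers}

\begin{theorem}
\label{thm:strong}
Core membership in bipartite $b$-matching games remains co-NP-complete when every edge has weight $2$ and all capacities and profits are integers at most $|N|^2$.
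\end{theorem}

\begin{proof}
Only hardness needs proof, and we reduce from the following problem. Its side conditions exclude only trivial instances.

\begin{center}
\begin{tabular}{|l|p{11cm}|}
\hline
\multicolumn{2}{|c|}{\textsc{Set Cover}}\\ \hline
\textbf{Instance:} & Sets $A_1,\dots,A_m$ whose union $Z$ has $n$ elements, and an integer $k$ with $1\le k<m$.\\ \hline
\textbf{Question:} & Do some $k$ of these sets cover $Z$?\\ \hline
\end{tabular}
\end{center}

Let $U=Z\cup\{x,y\}$ and $V=\{v_1,\dots,v_m\}$. Join each $v_j$ to $x$, to $y$ and to the elements of $A_j$, by edges of weight $2$. With $K=n+1$, set
\[
b(z)=1\quad(z\in Z),\qquad b(v_j)=K,\qquad b(x)=kK-n,\qquad b(y)=(m-k)K.
\]
As before, let $p$ agree with $b$ except that $p(x)=b(x)-1$ and $p(y)=b(y)+1$. All these numbers lie between $0$ and $mK\le|N|^2$. For every coalition $S$,
\[
p(S)-\nu(S)=\bigl(b(S)-\nu(S)\bigr)-[x\in S]+[y\in S].
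\]
Here $b(S)-\nu(S)$ is the capacity left unused by a maximum $b$-matching in $G[S]$. It is $0$ if $S$ is perfect and at least $1$ otherwise. So the unstable coalitions are exactly the witnesses.

Match each element of $Z$ to a set containing it. No capacity is exceeded, since $n<K$. This leaves $mK-n=b(x)+b(y)$ units of capacity in $V$, all of which can be matched to $x$ and $y$. Hence $N$ is perfect and $p$ is an imputation.

If some $k$ sets cover $Z$, do the same using only these sets. They have $kK-n=b(x)$ units left, so together with $Z$ and $x$ they form a witness.

Conversely, suppose that a witness contains $r$ elements of $Z$ and $s$ vertices of $V$. Its two sides have equal capacity, so $kK-n+r=sK$, that is, $n-r=(k-s)K$. Since $0\le n-r<K$, this forces $r=n$ and $s=k$. Every element is matched inside the witness, so its $k$ sets cover $Z$.
\end{proof}

\subsection{Fair core imputations}

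A core imputation is \emph{max-min} if its smallest share is as large as possible within the core. It is \emph{leximin} if the list of its shares in increasing order is lexicographically largest within the core. Symmetrically, a \emph{min-max} core imputation minimizes the largest share, and a \emph{leximax} core imputation lexicographically minimizes the list of shares in decreasing order.

\begin{theorem}
\label{thm:fair}
For each of these four kinds of core imputation, computing one is NP-hard and recognizing one is co-NP-hard. This holds on $K_{2,n}$ with rational edge weights and numbers written in binary. It also holds on general bipartite graphs with polynomially bounded integer weights and capacities.
\end{theorem}

\begin{proof}
Take the graph and capacities from the proof of Theorem~\ref{thm:main} or of Theorem~\ref{thm:strong}. In both cases the capacities are positive, $N$ is perfect, and it is NP-hard to decide whether a witness exists. Let $B=1+\max_v b(v)$. Put $q(x)=B+1$, $q(y)=B-1$, and $q(v)=B$ for every other agent. Define prices and new edge weights by
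\[
\pi(v)=\frac{q(v)}{b(v)}\ge1,\qquad w(u,v)=\pi(u)+\pi(v).
\]
A $b$-matching which meets each vertex $v$ exactly $d(v)$ times has weight $\sum_v d(v)\pi(v)$. Hence $q(S)-\nu(S)$ is $0$ if $S$ is perfect and at least $1$ otherwise. In particular, the core contains $q$ and is nonempty. The equal split $p\equiv B$ satisfies
\[
p(S)-\nu(S)=\bigl(q(S)-\nu(S)\bigr)-[x\in S]+[y\in S].
\]
So $p$ is an imputation, and it lies in the core if and only if there is no witness.

Every other imputation pays some agent less than $B$ and some agent more than $B$. Therefore, if there is no witness, $p$ is the unique core imputation of each of the four kinds. If there is a witness, $p$ is not a core imputation at all. This proves both hardness claims.

In the instance of Theorem~\ref{thm:strong}, multiplying $w$ and $p$ by $K\,b(x)\,b(y)$ turns all their values into polynomially bounded integers and does not affect the argument.
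\end{proof}

\end{document}
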